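# Can Memory Make Generalizable Reinforcement Learning Tractable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reinforcement learning (RL) agent generalizes if it performs well on average over a distribution of environments. Malik, Li and Ravikumar showed that this is trivial when the environments differ by $o(1/H)$ per step, where $H$ is the horizon. At $\Theta(1/H)$ it can require exponentially many queries, even if the environments share an optimal policy. Their hard environments have exponentially many states. We ask what happens at the same threshold when the environments are small enough to be written down, and find that the answer depends on memory. Finding a near optimal Markov policy is NP-hard, already for two environments that share an optimal Markov policy. Yet for any number of environments and any fixed accuracy, a policy with polylogarithmically many bits of memory that matches the best Markov policy can be computed in quasipolynomial time. No observability or separation condition is needed. Under the randomized Exponential Time Hypothesis, quasipolynomial time is necessary.

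## 1 Introduction

An agent is rarely deployed in exactly the environment it was designed for. A common response is to optimize its average value over a family of similar environments. Similarity is classically measured as in the Simulation Lemma [KS02], by the largest difference between rewards and the largest total variation distance between transitions.

Malik, Li and Ravikumar [MLR21] found a threshold in this metric. At distance $o(1/H)$, solving any one environment nearly solves them all. At distance $\Theta(1/H)$, generalization can take exponentially many queries. Their lower bound holds under *Weak Proximity*, which says that one policy is optimal from the initial state in every environment. They concluded that the classical metric is poorly suited to generalization.

Their proof hides a path in an exponentially large tree, so it does not apply to environments with few states. In such environments nothing can be hidden, and each one is solved exactly by dynamic programming. But the agent still does not know which environment it is in, and there may be many candidates. This leads to our question:

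<p align="center"><b>If the environments are small and differ by Θ(1/H) per step, can we efficiently compute a policy that generalizes?</b></p>

**Our Contributions.** As in [MLR21], the target is the value of the best Markov policy, meaning one whose action depends only on the current state. If the algorithm must also output a Markov policy, we prove that the problem is NP-hard, even under Weak Proximity.

Our main result is that the same target can be reached in quasipolynomial time if the output policy may use a little memory. This needs only closeness in the classical metric. We also prove that quasipolynomial time is necessary, again under Weak Proximity. For a small fixed accuracy the picture is as follows, with the middle row new.

| Distance per step | Markov output | Output with memory |
|---|---|---|
| $o(1/H)$ | polynomial | polynomial |
| $\Theta(1/H)$ | NP-hard (Theorem 1) | quasipolynomial (Theorems 2 and 3) |
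| unrestricted | NP-hard | NP-hard |

When the environments share an optimal Markov policy, memory adds nothing to the optimal value. Its benefit there is entirely computational.

**Organization.** Section 2 reviews earlier work, and Section 3 defines the problem. Section 4 states the results and the algorithm. Section 5 discusses limitations. The proofs are in Appendices A, B and C.

## 2 Related Work

**Generalization in RL.** We take our objective and structural conditions from [MLR21]. Their algorithm needs shared deterministic transitions and a policy that is near optimal from every state of every environment. Ours needs neither, but works with a finite state space. Ye et al. [YCWD23] study the statistical cost of pre-training on a distribution of environments, while our focus is running time.

**Multi-Model & Latent MDPs.** With finitely many known environments, our problem is called a multi-model or concurrent Markov decision process (MDP). Exact optimization over Markov policies is NP-hard [BS19, SKD21]. Existing methods use integer programming, the mean MDP or local improvement [SKD21, SP23]. With history-dependent policies the model is called a latent MDP [KECM21]. Chen et al. [CDGR24] give planning guarantees when the environments are well *separated*, which is the opposite of our assumption. Bordais and Raskin [BR26] give space-bounded approximation algorithms for general families with parity objectives. We know of no earlier quasipolynomial approximation scheme at distance $\Theta(1/H)$ for an unrestricted number of environments.

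**Partial Observability.** Quasipolynomial planning is possible in observable POMDPs [GMR22], and more generally in decodable ones [DJS26]. These results do not cover our setting. With $K$ environments, $K$ hidden states emit the same observation, so the observability constant is zero and the decodability constant is at most $1/K$.

**Techniques.** Our summary of a trajectory plays the role of an approximate information state [SSSM22]. Its analysis combines three known ideas: sparsifying a mixture by sampling [LMM03], discarding a randomly chosen band as in the shifting technique [HM85], and bounding selection bias by information [RZ16]. Theorem 1 adapts the use of shared states to enforce consistency in memoryless policies [Lit94]. Theorem 2 follows the square-root grouping behind the hardness of free games [AIM14], implemented by a harmonious coloring [LM87]. Avoiding hardness by enlarging the output class is familiar from improper learning [PV88].

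## 3 Problem Formulation

**Notation & Preliminaries.** All MDPs share a finite action set $\mathcal A$ and a finite state set $\mathcal S$, partitioned into levels $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_H$. Each action advances one level, and level $H$ is terminal. We write $N=|\mathcal S||\mathcal A|$. An MDP $M$ has transitions $P_M(\cdot\mid s,a)$ and rewards $R_M(s,a)\ge0$. Every trajectory that is possible in $M$, from any starting state, has total reward at most 1.

A *Markov policy* maps each state to a distribution over actions. A general *policy* may also use earlier states and actions, and private coins. No policy observes the rewards or the identity of $M$. We write $V^s_M(\pi)$ for the value of $\pi$ in $M$ when started at $s$.

### 3.1 Problem Settings

For a distribution $\mathcal D$ over MDPs, define
$$J(\pi)=\mathbb E_{M\sim\mathcal D}\big[V^{s_0}_M(\pi)\big],\qquad J^\star=\max_{\pi\text{ Markov}}J(\pi).$$
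The *Average Performance* problem asks for a policy with $J(\pi)\ge J^\star-\epsilon$. We consider two forms of access to $\mathcal D$.

**Explicit Model.** The input lists MDPs $M_1,\dots,M_K$ and their probabilities, as tables of rationals with total bit length $n$. We abbreviate $P_{M_m},R_{M_m}$ to $P_m,R_m$.

**Strong Query Model (SQM).** As in [MLR21], the algorithm samples MDPs from $\mathcal D$, whose support may be infinite. One query to a sampled $M$ at a pair $(s,a)$ returns $R_M(s,a)$ and a draw from $P_M(\cdot\mid s,a)$.

### 3.2 Closeness & Weak Proximity

**Condition 1 ($c$-Closeness).** For all $M,M'$ in the support of $\mathcal D$ and all $(s,a)$,
$$|R_M(s,a)-R_{M'}(s,a)|\le \frac cH,\qquad \mathrm{TV}\big(P_M(\cdot\mid s,a),P_{M'}(\cdot\mid s,a)\big)\le \frac cH .$$

This is Condition 1 of [MLR21] with $\xi_r=\xi_{tr}=c/H$. We write $\xi=c/H$ and think of $c$ as a constant. A trajectory can still be very informative. For example, each environment may jump with probability $\xi$ per step to a state that reveals its identity.

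**Condition 2 (Weak Proximity [MLR21]).** In addition to Condition 1, some deterministic Markov policy $\pi^\star$ satisfies $V^{s_0}_M(\pi^\star)\ge\max_\pi V^{s_0}_M(\pi)-\alpha$ for every $M$ in the support.

*Strong Proximity* demands the same inequality at every state. With $\alpha=0$ it makes the explicit problem easy, since it suffices to choose at each state an action that is optimal in all environments.

## 4 Main Results

Section 4.1 gives the lower bounds, and Section 4.2 gives the algorithm. We work in the explicit model unless stated otherwise.

### 4.1 Lower Bounds

The Simulation Lemma gives error $O(c)$ in polynomial time. A second order expansion, of a kind known from the study of estimated models [MSST07], improves this baseline. The *mean MDP* has transitions $\mathbb E_{\mathcal D}[P_M]$ and rewards $\mathbb E_{\mathcal D}[R_M]$.

**Proposition 1.** *If $\mathcal D$ is $c$-close, an optimal Markov policy $\bar\pi$ of the mean MDP satisfies $J(\bar\pi)\ge J(\pi)-8c^2$ for every policy $\pi$.*

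Our first theorem shows that efficient algorithms with Markov output cannot improve the order $c^2$.

**Theorem 1.** *Fix a rational $c\in(0,1]$. It is NP-hard to find a Markov policy with $J(\pi)\ge J^\star-c^2/1000$. This holds even when $\mathcal D$ is $c$-close, is uniform on two MDPs with the same rewards, and satisfies Weak Proximity with $\alpha=0$.*

The proof is in Appendix A.1. The agent picks a literal from a random clause, and is occasionally asked for the value of its variable in a state that no longer shows the literal. A Markov policy must answer according to one global assignment. An agent that remembers its literal has no such difficulty.

Without closeness, memory does not help. In the standard reduction, each environment is a clause. The agent sets the variables in order, and moves to a winning state as soon as the clause is satisfied. It sees nothing until then, so every deterministic policy amounts to an assignment. Approximation is therefore NP-hard [Hås01], even with a shared optimal policy.

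Closeness rules out that reduction, because no single action can reliably affect one environment differently from the others. A weaker form of hardness survives. Recall that the randomized Exponential Time Hypothesis (ETH) implies that no bounded-error algorithm decides 3-CNF formulas with $\nu_0$ clauses in time $2^{o(\nu_0)}$ [IPZ01].

**Theorem 2.** *Assume randomized ETH. For every rational $c\in(0,1]$ there is an $\epsilon>0$ such that, for every $\delta\in(0,1)$, no algorithm running in time $n^{(\log n)^{1-\delta}}$ finds a policy with $J(\pi)\ge J^\star-\epsilon$ with probability at least $2/3$. The policy may use any amount of memory, provided it runs within the same time bound. This holds even when $\mathcal D$ is $c$-close, has shared rewards, and satisfies Weak Proximity with $\alpha=0$.*

The proof is in Appendix A.2. Both theorems extend to $c>1$, since a $1$-close distribution is also $c$-close.

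### 4.2 Upper Bound

We now state the main result.

**Theorem 3.** *Let $\mathcal D$ be $c$-close with $c\ge1$. Let $\epsilon\in(0,1)$ and $k=\lceil300c/\epsilon\rceil$. A deterministic algorithm computes, in time*
$$\mathrm{poly}(n)\cdot\exp\big((k\log N)^{O(k)}\big),$$
*a randomized policy $\pi$ that uses $(k\log N)^{O(k)}$ bits of memory and satisfies $J(\pi)\ge J^\star-\epsilon$.*

For fixed $c$ and $\epsilon$, the running time is quasipolynomial in $N$ and polynomial in the number of environments. The memory does not depend on that number at all.

The algorithm uses the parameters
$$\eta=\frac1k,\quad B=\lceil2ck\rceil,\quad \Lambda=\lceil\ln(6N^2)\rceil,\quad \Gamma=3\Lambda k^2,\quad \delta_j=\eta\,\Gamma^{-j},\quad L=3k^2\Gamma^k .$$
Suppose $H\ge B$, since shorter horizons can be searched exhaustively. Split the horizon into $B$ consecutive nonempty *blocks* of length at most $\lceil H/B\rceil$. Each block length $T$ then satisfies $T\xi\le 2c/B\le\eta$.

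**Belief increments.** Consider a block entered with belief $b$, a probability vector over the $K$ environments. Let $\bar P=\sum_mb_mP_m$ and $\bar R=\sum_mb_mR_m$. For a transition $e=(s,a,s')$, write $P_m(e)=P_m(s'\mid s,a)$, and define $u(e)\in\mathbb R^K$ by
$$u_m(e)=b_m\left(\frac{P_m(e)}{\bar P(e)}-1\right),$$
with $u(e)=0$ if $\bar P(e)=0$. Thus $b+u(e)$ is the posterior after observing $e$ alone. We call $\|u(e)\|_1$ the *weight* of $e$.

**The recorder.** During the block, the agent maintains two lists.

1. After choosing action $a$ at state $s$, it adds $(s,a)$ to the *sample list* with probability $q=\min\{1,k^2/T\}$, using a fresh coin.
2. It adds each observed transition of weight above $\delta_k$ to the *event list*.

When the block ends, the agent draws $j$ uniformly from $\{1,\dots,k\}$ and deletes the events of weight at most $\delta_j$. The *summary* $Y$ consists of $j$, the final state $s(Y)$ and the two lists. If the lists ever hold more than $L$ entries in total, the recorder *overflows*. It then erases them and stops recording, and $Y$ consists of an overflow flag and the final state.

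**The belief update.** Define
$$d_j(s,a)=\sum_{s':\ \|u(s,a,s')\|_1>\delta_j}\bar P(s,a,s')\,u(s,a,s'),$$
$$\tilde b(Y)=b+\sum_{e\in\text{event list}}u(e)-\frac1q\sum_{(s,a)\in\text{sample list}}d_j(s,a).$$
The entries of $\tilde b(Y)$ sum to 1. Let $\hat b(Y)$ be its positive part, rescaled to sum to 1. On overflow, set $\hat b(Y)=b$.

> **Algorithm 1: Plan$(i,x,b)$**
>
> *Input:* a block index $i$, a state $x$ at the start of that block, and a belief $b$.
>
> *Output:* a policy for blocks $i,\dots,B$, and the vector $v\in[0,1]^K$ of its values from $x$ in the $K$ environments.
>
> 1. If $i=B+1$, return the empty policy and $v=0$.
> 2. For every summary $y$, compute $(\pi_y,v_y)=\text{Plan}(i+1,s(y),\hat b(y))$.
> 3. Form the fully observed MDP on pairs (state, recorder contents) for block $i$. It has transitions given by $\bar P$ and the recorder, rewards $\bar R$, and terminal payoff $\langle\hat b(Y),v_Y\rangle$ averaged over $j$.
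> 4. Compute an optimal policy $\sigma$ at all states of this MDP by backward induction.
> 5. Let $\pi$ run $\sigma$ with the recorder during block $i$, and then switch to $\pi_Y$.
> 6. Evaluate $\pi$ in each $M_m$ by backward induction, and return $\pi$ with these values.

Let us explain why the summary suffices. Transitions of large weight are rare, so they can be stored. Their *absence* also shifts the belief, and the sample list estimates that shift. The difficulty lies with transitions of small weight. There are too many to store, and their increments need not cancel, because each may concern different environments.

We show that these small increments do cancel on average, conditioned on any sufficiently short summary. A single threshold cannot exploit this, since lowering it lengthens the summary as fast as it shrinks the increments. The random index $j$ solves the problem. Weights between $\delta_{j+1}$ and $\delta_j$ contribute little on average, so we may ignore them. This leaves a factor $\Gamma$ between the stored weights and the remaining ones.

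The proof is in Appendix B. Two consequences connect Theorem 3 to the settings of [MLR21].

**Corollary 1.** *If $\mathcal D$ also satisfies Weak Proximity with parameter $\alpha$, the policy of Theorem 3 satisfies*
$$\mathbb E_{M\sim\mathcal D}\Big[\max_{\pi'}V_M^{s_0}(\pi')-V_M^{s_0}(\pi)\Big]\le\alpha+\epsilon .$$

Indeed, $J^\star\ge J(\pi^\star)\ge\mathbb E[\max_{\pi'}V^{s_0}_M(\pi')]-\alpha$. So the policy competes with an agent that is told the environment, and does so in its first test episode.

**Corollary 2.** *Let $\mathcal D$ be $c$-close with $c\ge1$ and arbitrary support, and let $\epsilon\in(0,1)$. Under SQM, a policy with $J(\pi)\ge J^\star-\epsilon$ can be found with probability at least $0.9$ using $N^{O(c+\log(1/\epsilon))}$ queries. For fixed $c$ and $\epsilon$, the running time is quasipolynomial in $N$.*

The proof is in Appendix C.

## 5 Discussion

At distance $\Theta(1/H)$, the Simulation Lemma no longer gives arbitrarily accurate policies. Our results show that its metric still has algorithmic force in small environments, provided the agent may use memory.

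Two gaps remain. First, Theorem 3 competes with Markov policies. It also competes with policies that use $\mu$ bits of memory, after replacing $N$ by $4^\mu N$: append the memory to the state and its update to the action. Without Weak Proximity, we do not prove that it competes with policies of unlimited memory.

Second, the bounds agree on quasipolynomial time but not on its exponent. The lower bound is $n^{(\log n)^{1-\delta}}$ for every $\delta>0$, while the power of $\log N$ in the upper bound grows with $c/\epsilon$. Whether that growth is necessary is open. As it stands, the algorithm is not practical.

## A Lower Bound Proof Details

In both constructions, a named state has one copy on each level where it is needed, and "stays" means moving to the next copy. The states *safe* and *dead* always stay. The only reward is paid on the last step, and equals 1 unless the agent is dead. Hence rewards are shared, and a policy that never dies is optimal in every environment. Actions have no effect except where stated.

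### A.1 Proof Of Theorem 1

By [Hås01], it is NP-hard to distinguish satisfiable formulas with exactly three literals per clause from those in which every assignment falsifies at least a tenth of the clauses.

**Construction Details.** Take any polynomially bounded $T\ge2$, and put $H=2T+4$ and $p=c/H$. There are two equally likely environments, $M_+$ and $M_-$.

1. From $s_0$, the process moves to a uniformly random clause.
2. The agent chooses one of its literals and moves to a state naming only that literal.
3. On each of the next $T$ steps, a literal state moves with probability $p$ to a state naming only its variable, provided the literal's sign matches that of the environment. Otherwise it stays. Variable states stay.
4. At a variable state, the agent chooses a bit and moves to a state naming that bit. Literal states move to safe.
5. On each of the next $T$ steps, bit 0 in $M_+$ and bit 1 in $M_-$ move to dead with probability $p$. Otherwise the state stays.
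6. The last step pays the reward.

**Verifying Closeness.** The two transition distributions differ only by one jump of probability $p=c/H$.

**Verifying Weak Proximity.** A deterministic Markov policy specifies an assignment in step 4 and one literal per clause in step 2. Let $\rho=1-(1-p)^T$. If the chosen literal is true under the assignment, the agent never dies. If it is false, the agent dies with probability $\rho^2$ in the environment of matching sign. So a satisfiable formula gives Weak Proximity with $\alpha=0$, and $J^\star=1$.

**Completing the Proof.** Since $pT\ge c/4$, we have $\rho\ge1-e^{-c/4}\ge c/5$. If every assignment falsifies a tenth of the clauses, every deterministic Markov policy has
$$J(\pi)\le1-\frac1{10}\cdot\frac{\rho^2}{2}\le1-\frac{c^2}{500}.$$
No state is visited twice, so a randomized Markov policy is a mixture of deterministic ones and obeys the same bound. Run the supposed algorithm for its polynomial time bound and evaluate its output exactly. It returns a Markov policy of value at least $1-c^2/1000$ in the satisfiable case, and cannot do so in the other. ∎

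### A.2 Proof Of Theorem 2

We use Dinur's quasilinear PCP theorem, together with degree reduction [Din07]. There are constants $\Delta,\gamma>0$ and a finite alphabet $\Sigma$ with the following property. A 3-CNF formula with $\nu_0$ clauses maps in polynomial time to constraints on $\nu\le\nu_0(\log\nu_0)^{O(1)}$ variables over $\Sigma$. Each constraint involves two distinct variables, and each variable occurs in at most $\Delta$ constraints. If the formula is satisfiable, so are the constraints. Otherwise every assignment violates at least $\gamma\nu$ of them.

**Grouping the Variables.** Call two variables adjacent if they share a constraint. Put $g=\lceil\sqrt\nu\rceil$ and $T=(2\Delta^2+2)g$. We color the variables greedily with $T$ colors, maintaining three properties:

- each color is used at most $g$ times;
- variables within distance two have different colors;
- each pair of colors occurs on at most one adjacent pair of variables.

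For the next variable, exclude the at most $g$ full colors and the at most $\Delta^2$ colors within distance two. Also exclude the at most $\Delta^2g$ colors already paired with the color of one of its neighbors. Some color remains. The colored neighbors have distinct colors, so all three properties are preserved.

A *label* $a\in\Omega=\Sigma^g$ specifies an assignment to a color class. Two labels are *valid* for a pair of classes if they satisfy all constraints between those classes. There are at most $\Delta$ such constraints, and no constraint lies within a class. So if the formula is unsatisfiable, every labeling $(a_1,\dots,a_T)$ is invalid for at least $\gamma\nu/\Delta$ pairs.

**Construction Details.** Put $H=3T+2$, $Q=\lceil H/c\rceil$ and $p=1/Q$. Then $p\le c/H$ and $c/4\le pT\le1/3$. Embed $[T]\times\Omega$ in $\mathbb F_2^D$ with $D=O(g)$.

An environment is a uniformly random pair $(\kappa,\phi)$, where $\kappa\in[Q]^T$ and $\phi:\mathbb F_2^D\to\mathbb F_2$ is affine. The values of $\phi$ at any three distinct points are independent uniform bits. The action set is $\Omega^2$, and a single label is read from the first coordinate.

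1. At step $i\in[T]$ the agent plays a label $a_i$. The environment draws $r_i$ uniformly from $[Q]$. It sets $\beta_i=\phi(i,a_i)$ if $r_i=\kappa_i$, and draws a uniform bit $\beta_i$ otherwise. The pair $(r_i,\beta_i)$ is appended to the state, but the label is not.
2. Let $I=\{i:r_i=\kappa_i\}$. If $|I|=2$, then on each of the next $T$ steps the process moves with probability $p$ to the *audit state* $(I,(\beta_i)_{i\in I})$. Otherwise it stays. Audit states stay.
3. At an audit state, the agent claims labels $(\hat a_i)_{i\in I}$, which are appended to the state. All other states move to safe.
4. The claim *fails* if it is invalid for $I$, or if $\phi(i,\hat a_i)\ne\beta_i$ for some $i\in I$. On each of the next $T$ steps, a failed claim leads to dead with probability $p$. Otherwise the state stays.
5. The last step pays the reward.

The numbers of states, actions and environments are $2^{O(T\log T)}$. Hence $\log n=O(\sqrt\nu\log\nu)$, and the instance is built in time $\mathrm{poly}(n)$.

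**Verifying Closeness.** In phase 1, the law of $(r_i,\beta_i)$ is at total variation distance $p/2$ from uniform in every environment. In phases 2 and 4, every environment stays with probability at least $1-p$. So any two environments are within distance $p\le c/H$.

**Verifying Weak Proximity.** If the formula is satisfiable, fix a satisfying labeling. Playing and claiming its labels is a deterministic Markov policy that never dies. Thus $\alpha=0$ and $J^\star=1$.

**Completing the Proof.** Suppose the formula is unsatisfiable. It suffices to bound the value of a deterministic policy with arbitrary memory. The transcript $\omega=(r_i,\beta_i)_{i\le T}$ determines its labels $a_i(\omega)$. For a fixed pair $I$, the joint probability of $I$, $\omega$ and $\phi$ is
$$p^2(1-p)^{T-2}\cdot Q^{-T}2^{-(T-2)}\cdot\Pr(\phi)\cdot\mathbf 1\{\phi(i,a_i(\omega))=\beta_i\text{ for both }i\in I\}.$$
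Summing the last two factors over $\phi$ gives $1/4$. So given $I$, the transcript is uniform, and its law does not depend on $I$. Given $(I,\omega)$, the function $\phi$ is uniform subject to the two displayed equations. Phase 2 reveals nothing further about $\phi$.

Suppose the labels played are invalid for $I$. Then the claim is either invalid, or has $\hat a_i\ne a_i$ for some $i\in I$. In the second case $(i,\hat a_i)$ is a third point, so the claim fails with conditional probability at least $1/2$.

Let $\rho=1-(1-p)^T\ge c/5$. Summing over $I$, the probability of death is at least
$$p^2(1-p)^{T-2}\cdot\frac{\gamma\nu}{\Delta}\cdot\frac{\rho^2}{2}\ \ge\ \gamma_1c^4$$
for an absolute constant $\gamma_1>0$. Here we used $T^2=O(\nu)$, $pT\ge c/4$ and $(1-p)^{T-2}\ge2/3$.

Set $\epsilon=\gamma_1c^4/3$. Run the supposed algorithm and its output policy with their time bounds enforced, using a default action on failure. A constant number of simulated episodes distinguishes value at least $1-\epsilon$ from value at most $1-3\epsilon$. This decides satisfiability with bounded error in time $2^{O((\log n)^{2-\delta})}=2^{o(\nu_0)}$, contradicting randomized ETH. ∎

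## B Upper Bound Proof Details

Fix a block of length $T$, a starting state and a belief $b$. Number the block's transitions $e_t=(s_t,a_t,s_{t+1})$ for $t=1,\dots,T$. A *block policy* may use the history within the block, its own coins and the recorder's past coins. It cannot use $j$, which is drawn afterwards. Let $\tau$ record the transitions, the recorder's coins and $j$.

For a given block policy we compare two laws.

- Under $\mathbb P$, we draw $m\sim b$ and run the block in $M_m$.
- Under $\bar{\mathbb P}$, we run the block with transitions $\bar P$.

Their expectations are $\mathbb E$ and $\bar{\mathbb E}$. Define the linearized posterior $z(\tau)=b+\sum_tu(e_t)$. We need two lemmas.

**Lemma 1.** *Suppose $T\xi\le\eta$. For every block policy:*

*(a) $\ \big|\mathbb E\sum_tR_m(s_t,a_t)-\bar{\mathbb E}\sum_t\bar R(s_t,a_t)\big|\le4\eta^2$.*

*(b) If $\eta\le1/2$, then $\sum_{m,\tau}\big|\mathbb P(m,\tau)-\bar{\mathbb P}(\tau)z_m(\tau)\big|\le3\eta^2$.*

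**Lemma 2.** *With the parameters of Section 4.2, every block policy satisfies*
$$\sum_{m,y}\big|\mathbb P(m,Y=y)-\bar{\mathbb P}(Y=y)\,\hat b_m(y)\big|\le46\eta^2 .$$

The map $\hat b$ does not depend on the block policy. This is what allows the algorithm to optimize over that policy.

### B.1 Proof Of Theorem 3

If $H<B$, backward induction over all histories, with exact posteriors, finds an optimal policy. It takes time $\mathrm{poly}(n)N^{O(B)}$, and the policy uses $O(B\log N)$ bits of memory. Both are within the stated bounds, so assume $H\ge B$.

By Lemmas 1(a) and 2, for every block policy and all vectors $g_y\in[0,1]^K$,
$$\left|\,\mathbb E\Big[\sum_tR_m(s_t,a_t)+g_{Y,m}\Big]-\bar{\mathbb E}\Big[\sum_t\bar R(s_t,a_t)+\langle\hat b(Y),g_Y\rangle\Big]\right|\le50\eta^2. \tag{1}$$

Fix a Markov policy $\pi^\circ$, and let $v^\circ(s)=(V^s_{M_m}(\pi^\circ))_{m\le K}$. We claim that for all $(i,x,b)$, the vector $v$ returned by Plan$(i,x,b)$ satisfies
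$$\langle b,v\rangle\ge\langle b,v^\circ(x)\rangle-100\eta^2(B+1-i). \tag{2}$$
This is trivial for $i=B+1$. Assume it for $i+1$. Writing the block policy as a superscript and omitting the arguments $(s_t,a_t)$,
$$
\begin{aligned}
\langle b,v\rangle&=\mathbb E^{\sigma}\Big[\sum_tR_m+v_{Y,m}\Big]\\
&\ge\bar{\mathbb E}^{\sigma}\Big[\sum_t\bar R+\langle\hat b(Y),v_Y\rangle\Big]-50\eta^2\\
&\ge\bar{\mathbb E}^{\pi^\circ}\Big[\sum_t\bar R+\langle\hat b(Y),v_Y\rangle\Big]-50\eta^2\\
&\ge\bar{\mathbb E}^{\pi^\circ}\Big[\sum_t\bar R+\langle\hat b(Y),v^\circ(s(Y))\rangle\Big]-50\eta^2-100\eta^2(B-i)\\
&\ge\mathbb E^{\pi^\circ}\Big[\sum_tR_m+v^\circ_m(s(Y))\Big]-100\eta^2(B+1-i).
\end{aligned}
$$
The four inequalities use, in order, Eq. (1), the optimality of $\sigma$, the induction hypothesis, and Eq. (1) again. Since $\pi^\circ$ is Markov, the last expectation equals $\langle b,v^\circ(x)\rangle$. This proves Eq. (2).

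Call Plan$(1,s_0,b)$ with $b$ equal to the probabilities of $\mathcal D$. Since $B\le3ck$, the loss is at most $100\eta^2B\le300c/k\le\epsilon$.

It remains to bound the resources. There are $N^{O(L)}$ recorder contents and summaries, so the recursion makes $N^{O(LB)}$ calls. Each call performs $\mathrm{poly}(n)N^{O(L)}$ rational operations. Store each belief with a common denominator. One update multiplies its bit length by $O(L)$ and adds $L\cdot\mathrm{poly}(n)$, so all numbers have length $\mathrm{poly}(n)L^{O(B)}$.

The policy remembers only its earlier summaries and the current recorder contents, which take $O(LB\log N)$ bits. Finally, $LB\log N=(k\log N)^{O(k)}$. ∎

### B.2 Proof Of Lemma 1

**Part (a).** By fixing all coins, we may assume the policy is deterministic and defined on every history. Let $W_m$ and $\bar W$ be its expected remaining reward in the block, as functions of the history, under $(P_m,R_m)$ and $(\bar P,\bar R)$ respectively. Subtracting the Bellman equations and telescoping gives, from any history,
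$$W_m-\bar W=\bar{\mathbb E}\sum_t\Big[(R_m-\bar R)(s_t,a_t)+\sum_{s'}(P_m-\bar P)(s'\mid s_t,a_t)\,W_m(h_t,a_t,s')\Big]. \tag{3}$$
Here $h_t$ is the history at step $t$, and the sum runs over the remaining steps. Since $W_m\in[0,1]$, each bracket has absolute value at most $2\xi$. Hence $|W_m-\bar W|\le2\eta$ at every history.

Now average Eq. (3) over $m\sim b$ at the start of the block. The reward terms cancel. Since $\sum_mb_m(P_m-\bar P)=0$, we may replace $W_m$ by $W_m-\bar W$ on the right. Each step then contributes at most $\max_m\|P_m-\bar P\|_1\cdot2\eta\le4\xi\eta$ in absolute value. The total is at most $4\eta^2$.

**Part (b).** Coordinates with $b_m=0$ contribute nothing. For the others, $P_m(e)>0$ implies $\bar P(e)>0$. With $f_m=P_m/\bar P-1$, we therefore have
$$\mathbb P(m,\tau)=\bar{\mathbb P}(\tau)\,b_m\prod_t\big(1+f_m(e_t)\big).$$
The terms of degree zero and one in this product give $\bar{\mathbb P}(\tau)z_m(\tau)$.

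Given the past and $(s_t,a_t)$, the mean of $|f_m(e_t)|$ under $\bar{\mathbb P}$ is at most $2\xi$. By iterated conditioning, a product over $r$ distinct steps has mean absolute value at most $(2\xi)^r$. So the remaining terms contribute at most
$$\sum_{r\ge2}\binom Tr(2\xi)^r\le e^{2\eta}-1-2\eta\le3\eta^2 .\qquad∎$$

### B.3 Proof Of Lemma 2

Let $\bar{\mathbb E}_t$ denote expectation under $\bar{\mathbb P}$ given everything up to the choice of $a_t$. The definition of $u$ gives
$$\bar{\mathbb E}_t\,u(e_t)=0,\qquad \bar{\mathbb E}_t|u_m(e_t)|\le2\xi b_m,\qquad \bar{\mathbb E}\sum_t\|u(e_t)\|_1\le2\eta. \tag{4}$$
In particular, the expected number of transitions of weight above $\delta_j$ is at most $2\eta/\delta_j=2\Gamma^j$. The expected length of the sample list is at most $k^2$.

Until the last step of the proof, let the recorder have unlimited capacity. The contents of the limited recorder are a function of the history and past coins, so the block policy remains well defined.

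**Decomposing the error.** Fix $j$, and let $Y_j$ be the summary produced with this index. Write
$$u=u^{\rm big}+u^{\rm mid}+u^{\rm small},$$
where the three terms equal $u(e)$ when its weight lies in $(\delta_j,\infty)$, $(\delta_{j+1},\delta_j]$ or $[0,\delta_{j+1}]$ respectively, and are zero otherwise. Then $\bar{\mathbb E}_t u^{\rm big}(e_t)=d_j(s_t,a_t)$. By the first identity in Eq. (4),
$$z(\tau)-\tilde b(Y_j)=Z_1+Z_2+Z_3,$$
where $\chi_t$ indicates that step $t$ entered the sample list, and
$$
\begin{aligned}
Z_1&=\sum_t\Big(\frac{\chi_t}q-1\Big)d_j(s_t,a_t),\\
Z_2&=\sum_t\big(u^{\rm mid}(e_t)-\bar{\mathbb E}_tu^{\rm mid}(e_t)\big),\\
Z_3&=\sum_t\big(u^{\rm small}(e_t)-\bar{\mathbb E}_tu^{\rm small}(e_t)\big).
\end{aligned}
$$

**The sampling error.** If $q=1$, then $Z_1=0$. Otherwise $q=k^2/T$. By Eq. (4), coordinate $m$ of $d_j$ has absolute value at most $2\xi b_m$. Coordinate $m$ of $Z_1$ is a sum of martingale differences, so its second moment is at most
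$$T(2\xi b_m)^2/q\le4\eta^4b_m^2 .$$
Taking square roots and summing over $m$ gives $\bar{\mathbb E}\|Z_1\|_1\le2\eta^2$.

**The middle band.** The $k$ middle bands are disjoint, and the trajectory does not depend on $j$. So the average of $\bar{\mathbb E}\|Z_2\|_1$ over $j$ is at most
$$\frac2k\,\bar{\mathbb E}\sum_t\|u(e_t)\|_1\le4\eta^2 .$$

**The small increments.** Here we bound the conditional mean given the summary. Choose sign vectors $\psi_y\in\{-1,1\}^K$ such that
$$\sum_y\big\|\bar{\mathbb E}[Z_3\mathbf 1\{Y_j=y\}]\big\|_1=\bar{\mathbb E}\langle\psi_{Y_j},Z_3\rangle .$$
For a fixed sign vector $\psi$, let $X_t=\langle\psi,u^{\rm small}(e_t)\rangle$. Then $|X_t|\le\delta_{j+1}$, and Eq. (4) gives $\bar{\mathbb E}_tX_t^2\le2\xi\delta_{j+1}$.

Put $\lambda=\eta/\delta_{j+1}=\Gamma^{j+1}$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\bar{\mathbb E}_t\exp\big(\lambda(X_t-\bar{\mathbb E}_tX_t)\big)\le\exp(2\xi\delta_{j+1}\lambda^2).$$
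Iterating over the steps gives
$$\bar{\mathbb E}\exp\big(\lambda\langle\psi,Z_3\rangle\big)\le\exp(2\eta^2\lambda). \tag{5}$$

For fixed $j$, a summary $y$ is a word of some length $\ell(y)\ge1$. Its letters are the final state, the sampled pairs and the retained transitions. There are at most $3N^2$ letters, so $\sum_ye^{-\Lambda\ell(y)}\le\sum_{\ell\ge1}2^{-\ell}=1$. Jensen's inequality and Eq. (5) now give
$$\bar{\mathbb E}\big[\lambda\langle\psi_{Y_j},Z_3\rangle-\Lambda\ell(Y_j)\big]\le\ln\sum_ye^{-\Lambda\ell(y)}\,\bar{\mathbb E}\,e^{\lambda\langle\psi_y,Z_3\rangle}\le2\eta^2\lambda .$$
Moreover $\bar{\mathbb E}\,\ell(Y_j)\le1+k^2+2\Gamma^j\le3\Gamma^j$. Dividing by $\lambda$,
$$\bar{\mathbb E}\langle\psi_{Y_j},Z_3\rangle\le2\eta^2+\frac{3\Lambda}{\Gamma}=3\eta^2 .$$

**Combining the bounds.** The summary includes $j$. Averaging the three bounds over $j$ and adding the error of Lemma 1(b), we obtain
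$$\sum_{m,y}\big|\mathbb P(m,Y=y)-\bar{\mathbb P}(Y=y)\,\tilde b_m(y)\big|\le(2+4+3+3)\eta^2=12\eta^2. \tag{6}$$
Let $\tilde b^-$ denote the negative part of $\tilde b$. Since probabilities are nonnegative, Eq. (6) implies $\bar{\mathbb E}\|\tilde b^-(Y)\|_1\le12\eta^2$. Since the entries of $\tilde b$ sum to 1, we have $\|\tilde b-\hat b\|_1=2\|\tilde b^-\|_1$. So replacing $\tilde b$ by $\hat b$ raises the bound in Eq. (6) to at most $36\eta^2$.

**Restoring the capacity.** Under $\bar{\mathbb P}$, the expected number of recorded entries is at most $k^2+2\Gamma^k\le3\Gamma^k$. By Markov's inequality, overflow has probability at most $\eta^2$. Under $\mathbb P$ it has probability at most $4\eta^2$, by Lemma 1(b) and $\sum_mz_m=1$.

The limited and unlimited recorders give the same summary unless overflow occurs. So imposing the limit changes the two joint laws in the lemma by at most $8\eta^2$ and $2\eta^2$ in $\ell_1$. The total is $46\eta^2$. ∎

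## C Auxiliary Proof Details

### C.1 Proof Of Proposition 1

Apply Lemma 1(a) with the whole horizon as one block, so that $\eta=c$. The value of every policy in the mean MDP is then within $4c^2$ of its average value $J$. Using this once for $\bar\pi$ and once for $\pi$ proves the claim. ∎

### C.2 Proof Of Corollary 2

We first show that polynomially many sampled MDPs preserve the value of every policy at once. It suffices to consider deterministic policies.

Fix $M_0$ in the support and a policy $\pi$. Let $\theta_M$ list the differences between the transition probabilities and rewards of $M$ and $M_0$, divided by $\xi$. It has at most $2N^2$ entries, all in $[-1,1]$.

Let $W_M$ be the value of $\pi$ in $M$ as a function of the history. Using $M_0$ as the reference in Eq. (3) gives
$$W_M=F_M+U_MW_M .$$
Here $F_M$ is $W_{M_0}$ plus the expected sum of reward differences, and $U_M$ is the linear operator containing the transition differences. Iterating,
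$$W_M=\sum_{i<r}U_M^iF_M+U_M^rW_M .$$
The operator $U_M^i$ is a sum over $\binom Hi$ increasing choices of levels, with one transition difference at each. Hence the last term has absolute value at most $\binom Hr(2\xi)^r\le(2c)^r/r!$. This is at most $\epsilon/32$ for some $r=\Theta(c+\log(1/\epsilon))$.

At $s_0$, the remaining sum is a polynomial in $\theta_M$ of degree at most $r$. The absolute values of its coefficients sum to at most
$$(1+c)\sum_{i<r}\binom Hi(\xi|\mathcal S|)^i\le C,\qquad\text{where } C=(1+c)e^cN^r .$$
The coefficients depend on $\pi$, but there are at most $(2N^2+1)^r$ possible monomials.

Sample $K=N^{O(r)}$ MDPs. By Hoeffding's inequality and a union bound, with probability at least $0.95$ the empirical mean of every monomial is within $\epsilon/(16C)$ of its expectation. On that event, the empirical average value of every policy is within $\epsilon/16+2\epsilon/32=\epsilon/8$ of $J$.

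Next, query every state-action pair of each sampled MDP $\mathrm{poly}(N,1/\epsilon,\log K)$ times. This gives the rewards exactly. With probability at least $0.95$, all empirical transition distributions are within total variation distance $\epsilon/(8H)$ of the true ones. By Eq. (3), using them changes every value by at most $\epsilon/8$.

The estimated family is $(c+1)$-close. It also keeps the reward normalization, since every observed transition is possible in the corresponding true MDP. Apply Theorem 3 to it with accuracy $\epsilon/2$. The loss under $\mathcal D$ is at most $\epsilon/2+2(\epsilon/8+\epsilon/8)=\epsilon$. ∎
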